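# A Low-Rank Multigrid Method with Level-Dependent Ranks for the Stochastic Steady-State Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze multigrid with low-rank truncation for stochastic Galerkin discretizations of a diffusion equation with a uniformly elliptic affine coefficient, on uniformly refined meshes. In the proposed method each grid level has its own rank, and corrections are stored on the level where they are computed. Recompression takes place after a fixed number of V-cycles, proportional to the contrast of the coefficient. The error then decreases geometrically to the best approximation error for the prescribed ranks, with constant one, while the stored ranks stay within a fixed multiple of the prescribed ones. One smoothing step suffices, no regularity is needed, and the rate is independent of the discretization. If the solution has sufficiently good low-rank approximations in $H^2$, discretization accuracy is reached with spatial work linear in the number of spatial unknowns. We also prove a level-independent rate for the unmodified V-cycle of Elman and Su, in two dimensions with Lipschitz coefficients and a small relative tolerance, down to $O(h^{-1})$ times the outer truncation error.

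## 1. Introduction

Stochastic Galerkin discretization of a partial differential equation with random data produces a linear system with $N_xN_\xi$ unknowns, where $N_x$ and $N_\xi$ count the spatial and stochastic basis functions. Arranged as a matrix, the solution is often close to one of low rank, and iterative solvers can exploit this by truncating their iterates [15]. Elman and Su [11] combined truncation with the multigrid method of [10]. Their main theorem bounds the energy error after $i$ iterations by
$$C_1^i\|e^{(0)}\|_A+O\big(\sqrt{N_\xi}\,\epsilon_{\rm abs}\big),\qquad C_1<1,$$
where $\epsilon_{\rm abs}$ is a threshold for singular values. The proof treats two grids. It uses an approximation property based on full regularity, sufficiently many smoothing steps, and a sufficiently small relative tolerance. The recursive case is asserted without proof, and the ranks are not bounded.

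Later work on tensor multigrid includes a smoothing and approximation analysis [12] and adaptive-rank algorithms [18]. V-cycles perturbed by rounding are analyzed in [16]. Near-optimal ranks are known for other iterations [3, 4, 6]. For convex problems with condition number $\kappa$, the best rank-$k$ objective value can be matched within $\varepsilon$ using rank $O(k(\kappa+\log(1/\varepsilon)))$ [2]. In these rank bounds all terms of the expansion share one discretization, so on a fixed mesh the spatial factor has at least $kN_x$ entries. The closest precedent for our format is due to Ballani, Kressner and Peters [7], who compress differences between levels separately, using collocation and cross approximation. Sparse polynomial methods also use different spatial resolutions for different terms [5], but with a fixed stochastic basis.

Here we give a Galerkin multigrid solver with an arbitrary rank $k_j$ on each level $j$. We assume a uniformly elliptic affine coefficient, uniformly refined meshes, and a suitably damped diagonal smoother. One iteration consists of a number of V-cycles proportional to the contrast. From a zero initial guess,
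$$\|e^{(i)}\|_A^2\le 2^{-i}\|e^{(0)}\|_A^2+(1-2^{-i})\,\varepsilon_{\mathbf k}^2,$$
where $\varepsilon_{\mathbf k}$ is the best approximation error for the ranks $\mathbf k=(k_j)$. If all $k_j=k$, this is at most the best rank-$k$ error. Coarse terms are never expanded individually on the finest grid. Under a decay assumption in $H^2$, this removes the rank of the solution from the factor multiplying $N_x$ in the cost. The same analysis also gives a convergence theorem for the recursive algorithm of [11].

The paper is organized as follows. Section 2 describes the problem and the multilevel estimates. Section 3 presents the method, proves the main result (Theorem 3.2), and treats the algorithm of [11]. Section 4 bounds the cost, and the last section gives conclusions.

## 2. Model problem

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope and let $f\in L^2(D)$. We consider
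$$-\nabla\cdot(c\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad c(x,\xi)=c_0(x)+\sum_{l=1}^m c_l(x)\xi_l .$$
The $\xi_l$ are independent bounded random variables with joint density $\rho$ on $\Gamma$. We assume
$$0<c_{\min}\le c(x,\xi)\le c_{\max},\qquad \kappa=c_{\max}/c_{\min}.$$
Unless stated otherwise, $c$ is only measurable in $x$. The energy inner product is
$$(v,w)_A=\int_\Gamma\rho\int_D c\,\nabla v\cdot\nabla w\,dx\,d\xi .$$

### 2.1. Stochastic finite element method

Let $\mathscr T_0,\dots,\mathscr T_L$ be shape-regular meshes obtained by uniform dyadic refinement of a fixed conforming mesh of simplices or parallelotopes. Their mesh sizes are $h_j=2^{-j}h_0$, and $h=h_L$. Let $S_j\subset H_0^1(D)$ be the linear or multilinear finite element space on $\mathscr T_j$. Its dimension is $N_j\simeq2^{dj}$, and $N_x=N_L$. Let $T^p$ be the space of polynomials in $\xi$ of total degree at most $p$, with its orthonormal product basis of size $N_\xi$.

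We identify a function in $S_j\otimes T^p$ with its $N_j\times N_\xi$ coefficient matrix. The Galerkin solution $U$ on level $L$ satisfies
$$\mathcal A(U):=\sum_{l=0}^mK_lUG_l^T=F=f_0g_0^T. \tag{2.1}$$
Here $K_l$ is the stiffness matrix for $c_l$, $G_0=I$, and $G_l$ represents multiplication by $\xi_l$. Each $G_l$ has at most three nonzero entries per row. The vector $f_0$ is the load vector, and $g_0$ represents the constant function $1$.

### 2.2. Multigrid

Let $P_{j',j}$ be the prolongation from level $j$ to level $j'\ge j$, and put $P_j=P_{L,j}$ and $K_l^j=P_j^TK_lP_j$. Smoothing uses diagonal matrices $Q_j$, which define inner products $(X,Y)_j=\operatorname{tr}(X^TQ_jY)$. We assume
$$\|P_jX\|_A\le\|X\|_j,\qquad Q_j\simeq c_{\max}h_j^{d-2}I. \tag{2.2}$$
An element carries at most $2^d$ basis functions, so $2^dc_{\max}$ times the diagonal of the Laplace stiffness matrix satisfies (2.2). For constant $c_0$ this is a damped Jacobi smoother of the form used in [11].

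Unless stated otherwise, $C$ and the constants in $\simeq$ depend only on the mesh family and the constants in (2.2). An unmarked norm is that of $L^2(D)$. For a list $\mathbf X$ of matrices on various levels, $|\mathbf X|^2$ is the sum of their squared level norms.

We use the classical multilevel norm equivalence [17]: for $v\in S_L$, uniformly in $L$,
$$\|\nabla v\|^2\simeq\min\Big\{\sum_jh_j^{-2}\|v_j\|^2:\ v=\sum_jv_j,\ v_j\in S_j\Big\}. \tag{2.3}$$

For each interior node of $\mathscr T_j$, fix an element containing it. Define the value of $I_jv\in S_j$ at that node to be the value there of the $L^2$ projection of $v$ onto the shape functions of the chosen element. Then $I_j$ is a projection onto $S_j$, uniformly bounded in $L^2(D)$. With $I_{-1}=0$, let $\Delta_j$ be the $N_j\times N_x$ matrix of $I_j-I_{j-1}$. Thus $\sum_jP_j\Delta_j=I$, and $\Delta_j$ annihilates $S_{j-1}$.

**Lemma 2.1.** *There are constants $\alpha\le C\kappa$ and $1\le\gamma\le C$ such that, for all $X$ on level $L$ and all lists $\mathbf X=(X_j)$, $\mathbf Y=(Y_j)$ with one matrix per level,*
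$$\sum_j\|\Delta_jX\|_j^2\le\alpha\|X\|_A^2,\qquad \Big\|\sum_jP_jX_j\Big\|_A\le\gamma|\mathbf X|, \tag{2.4}$$
$$\Big|\sum_{j<j'}(P_jX_j,P_{j'}Y_{j'})_A\Big|\le\gamma|\mathbf X||\mathbf Y|. \tag{2.5}$$

*Proof.* By (2.2), $\|X_j\|_j^2$ is equivalent to $c_{\max}h_j^{-2}$ times the mean square $L^2(D)$ norm of the function represented by $X_j$. The second bound in (2.4) therefore follows from (2.3). If $v=\sum_jv_j$ attains the minimum in (2.3), then
$$h_j^{-1}\|(I_j-I_{j-1})v\|\le C\sum_{j'\ge j}2^{j-j'}h_{j'}^{-1}\|v_{j'}\|.$$
Young's convolution inequality and integration over $\xi$ give the first bound.

For (2.5) we use a standard martingale paraproduct argument. Fix $\xi$ and a partial derivative $\partial$. Let $v_j,w_j\in S_j$ be the functions represented by $X_j,Y_j$, and put $a^2=\sum_jh_j^{-2}\|v_j\|^2$ and $b^2=\sum_jh_j^{-2}\|w_j\|^2$. It suffices to prove
$$\Big\|\sum_{j<j'}\partial v_j\,\partial w_{j'}\Big\|_{L^1(D)}\le Cab. \tag{2.6}$$

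Let $\mathsf M_i$ denote averaging over the elements of $\mathscr T_i$. For $v\in S_j$,
$$\|\mathsf M_i\partial v\|\le C2^{-(j-i)/2}h_j^{-1}\|v\|\quad(i<j),$$
$$\|(I-\mathsf M_i)\partial v\|\le C2^{-(i-j)}h_j^{-1}\|v\|\quad(i\ge j).$$
The first estimate follows from the divergence theorem on $\tau\in\mathscr T_i$ and the inequality $\|v\|_{L^2(\partial\tau)}^2\le Ch_j^{-1}\|v\|_{L^2(\tau)}^2$. The second follows from the Poincaré and inverse inequalities.

Define
$$\varphi_i=\mathsf M_i\sum_{j=0}^L\partial v_j,\qquad r_i=\sum_{j\le i}\partial v_j-\varphi_i,$$
and define $\chi_i,r_i'$ in the same way from the $w_j$. The sequences $(\varphi_i)$ and $(\chi_i)$ are martingales. By (2.3), their $L^2$ norms are at most $Ca$ and $Cb$. The two estimates above and Young's inequality give $\sum_i\|r_i\|^2\le Ca^2$ and $\sum_i\|r_i'\|^2\le Cb^2$.

With $\varphi_{-1}=0$, summation by parts yields
$$\sum_{j<j'}\partial v_j\,\partial w_{j'}=\sum_{i=1}^L\varphi_{i-1}(\chi_i-\chi_{i-1})+\sum_{i=1}^Lr_{i-1}\partial w_i+\varphi_Lr_L'-\sum_{i=0}^L(\varphi_i-\varphi_{i-1})r_i'.$$
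The last three terms have $L^1$ norm at most $Cab$, by the Cauchy–Schwarz and inverse inequalities and the orthogonality of martingale differences.

The first term is the final value of a martingale starting at zero. Davis's inequality [9] bounds the $L^1$ norm of such a martingale by a universal multiple of the $L^1$ norm of its square function. Here the square function is at most
$$\max_i|\varphi_i|\,\Big(\sum_{i\ge1}|\chi_i-\chi_{i-1}|^2\Big)^{1/2}.$$
Its $L^1$ norm is at most $2\|\varphi_L\|\|\chi_L\|$ by Doob's maximal inequality. This proves (2.6). ∎

## 3. Low-rank approximation

We store an iterate as a sum of terms $P_jvw^T$, with $v\in\mathbb R^{N_j}$ and $w\in\mathbb R^{N_\xi}$. Such a *term on level $j$* occupies $N_j+N_\xi$ numbers.

For nonnegative integers $\mathbf k=(k_0,\dots,k_L)$, define
$$\mathcal M_{\mathbf k}=\{X:\operatorname{rank}(\Delta_jX)\le k_j\text{ for all }j\},\qquad \varepsilon_{\mathbf k}=\min_{X\in\mathcal M_{\mathbf k}}\|U-X\|_A .$$
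The set $\mathcal M_{\mathbf k}$ is closed and invariant under scalar multiplication. It contains every sum that has, for each $j$, at most $k_j$ terms on levels $\ge j$. In particular, it contains all matrices of rank at most $\min_jk_j$.

### 3.1. Low-rank truncation

For $Y$ on level $j$, let $\mathcal T_j(Y)$ be a best approximation of rank at most $k_j$ in $\|\cdot\|_j$. Explicitly, $\mathcal T_j(Y)=Y\Omega\Omega^T$, where the columns of $\Omega$ are $\min(k_j,N_\xi)$ leading orthonormal eigenvectors of $Y^TQ_jY$. Then
$$\|Y\|_j^2-\|Y-\mathcal T_j(Y)\|_j^2=\|\mathcal T_j(Y)\|_j^2, \tag{3.1}$$
$$(Y,Z)_j\le\sqrt2\,\|\mathcal T_j(Y)\|_j\|Z\|_j\qquad\text{if }\operatorname{rank}Z\le2k_j. \tag{3.2}$$
For (3.2), apply von Neumann's trace inequality to $Q_j^{1/2}Y$ and $Q_j^{1/2}Z$. The sum of the first $2k_j$ squared singular values is at most twice the sum of the first $k_j$.

### 3.2. Low-rank multigrid

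Within a V-cycle we truncate only the smoothing increments. After $n$ cycles, a weighted average of the results is recompressed. The relaxation weights are those of the Frank–Wolfe method [14]; for Frank–Wolfe steps of rank greater than one, see [1]. Iterates are compared through the computable energy
$$\mathcal J(X)=\|X\|_A^2-2\operatorname{tr}(F^TX)=\|U-X\|_A^2-\|U\|_A^2 .$$

**Algorithm 1.** Given $\mathbf k$, $\nu\ge1$, $n\ge2$ and $U^{(0)}$, set $\bar X^{(0)}=U^{(0)}$. For $i=0,1,\dots$:

1. Set $X_0=\sum_jP_j\mathcal T_j(\Delta_j\bar X^{(i)})$.
2. For $t=0,\dots,n-1$, set $X_{t+1}=\mathrm{Vcycle}\big(\tfrac{t}{t+2}X_t+\tfrac{2}{t+2}X_0\big)$.
3. Set $\bar X^{(i+1)}=\frac{2}{n(n-1)}\sum_{t=1}^{n-1}tX_t$.
4. Let $U^{(i+1)}$ be whichever of $U^{(i)}$ and $X_n$ has the smaller value of $\mathcal J$.

The function $\mathrm{Vcycle}(X)$ visits the levels $j=L,\dots,1,0,1,\dots,L$. At each visit it performs $\nu$ steps of
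$$X\leftarrow X+P_j\,\mathcal T_j\big(Q_j^{-1}P_j^T(F-\mathcal A(X))\big).$$

Step 1 creates at most $k_j$ terms on level $j$, and each cycle adds at most $2\nu k_j$. All the $X_t$ and their average are linear combinations of these same terms. Each therefore has at most $(2\nu n+1)k_j$ terms on level $j$.

### 3.3. Convergence analysis

We first study one cycle, viewed as a successive subspace correction [19], and allow arbitrary increments. Step $s$ acts on level $j=j(s)$ and adds $P_jY_s$. Its untruncated increment is
$$\tilde Y_s=Q_j^{-1}P_j^T(F-\mathcal A(X)),$$
where $X$ is the actual iterate before that step. Write $\mathbf Y=(Y_s)$ and $\tilde{\mathbf Y}=(\tilde Y_s)$. Let $E$ and $E^+$ be the errors $U-X$ before and after the cycle, and put $\Lambda=9\gamma^2\nu$.

**Lemma 3.1.** *(i) If $|\tilde{\mathbf Y}-\mathbf Y|\le\epsilon|\tilde{\mathbf Y}|$ with $0\le\epsilon<1$, then*
$$\|E^+\|_A^2\le\Big(1-\frac{1-\epsilon^2}{\alpha\Lambda}\Big)\|E\|_A^2 .$$

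*(ii) If $Y_s=\mathcal T_{j(s)}(\tilde Y_s)$ for all $s$, then for every $\mathbf Z=(Z_j)$ with $\operatorname{rank}Z_j\le2k_j$,*
$$\|E^+\|_A^2\le\Big\|E-\sum_jP_jZ_j\Big\|_A^2+\Lambda|\mathbf Z|^2 .$$

*Proof.* By (2.2), step $s$ reduces the squared error by
$$2(\tilde Y_s,Y_s)_j-\|P_jY_s\|_A^2\ \ge\ \|\tilde Y_s\|_j^2-\|\tilde Y_s-Y_s\|_j^2 .$$
Summing over the steps gives
$$\|E\|_A^2-\|E^+\|_A^2\ge|\tilde{\mathbf Y}|^2-|\tilde{\mathbf Y}-\mathbf Y|^2. \tag{3.3}$$

Let $s_j$ be the first step on level $j$, and let $\hat Y_j$ be the sum of the increments of the first visit to that level. Then $|\hat{\mathbf Y}|\le\sqrt\nu\,|\mathbf Y|$, and the error before step $s_j$ is $E-\sum_{j'>j}P_{j'}\hat Y_{j'}$. For any $\mathbf Z$ and $Z=\sum_jP_jZ_j$, (2.5) gives
$$\begin{aligned}(E,Z)_A&=\sum_j(\tilde Y_{s_j},Z_j)_j+\sum_{j<j'}(P_jZ_j,P_{j'}\hat Y_{j'})_A\\&\le\sum_j(\tilde Y_{s_j},Z_j)_j+\gamma\sqrt\nu\,|\mathbf Y||\mathbf Z|.\end{aligned} \tag{3.4}$$

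For (i), take $Z_j=\Delta_jE$. Since $|\mathbf Y|\le2|\tilde{\mathbf Y}|$, (2.4) and (3.4) give $\|E\|_A^2\le\alpha\Lambda|\tilde{\mathbf Y}|^2$. The right side of (3.3) is at least $(1-\epsilon^2)|\tilde{\mathbf Y}|^2$, and (i) follows.

For (ii), the right side of (3.3) equals $|\mathbf Y|^2$ by (3.1). From (3.2) and (3.4),
$$2(E,Z)_A\le2\sqrt\Lambda\,|\mathbf Y||\mathbf Z|\le|\mathbf Y|^2+\Lambda|\mathbf Z|^2 .$$
Hence $\|E^+\|_A^2\le\|E\|_A^2-2(E,Z)_A+\Lambda|\mathbf Z|^2$, which implies (ii). ∎

We now turn to the outer iteration. Fix $X_*\in\mathcal M_{\mathbf k}$, and in iteration $i$ put
$$d_i=\|X_*-\bar X^{(i)}\|_A^2,\qquad a_t=\|U-X_t\|_A^2-\|U-X_*\|_A^2 .$$
The numbers $a_t$ may be negative. Define
$$Z_j=\Delta_jX_*-\mathcal T_j(\Delta_j\bar X^{(i)}).$$
Then $\operatorname{rank}Z_j\le2k_j$ and $\sum_jP_jZ_j=X_*-X_0$. Because $\Delta_jX_*$ has rank at most $k_j$, the best approximation property of $\mathcal T_j$ gives $\|Z_j\|_j\le2\|\Delta_j(X_*-\bar X^{(i)})\|_j$. By (2.4), $|\mathbf Z|^2\le4\alpha d_i$.

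Apply Lemma 3.1(ii) to cycle $t$ with the list $\theta\mathbf Z$, where $\theta=2/(t+2)$. The result is
$$\|U-X_{t+1}\|_A^2\le\|U-(1-\theta)X_t-\theta X_*\|_A^2+4\alpha\Lambda\theta^2d_i .$$
Expanding the square gives
$$a_{t+1}\le(1-\theta)a_t-\theta(1-\theta)\|X_t-X_*\|_A^2+4\alpha\Lambda\theta^2d_i .$$
Multiply by $(t+1)(t+2)$ and use $\frac12\le\frac{t+1}{t+2}\le1$ to obtain
$$(t+1)(t+2)a_{t+1}\le t(t+1)a_t-t\|X_t-X_*\|_A^2+16\alpha\Lambda d_i .$$
Summing over $t=0,\dots,n-1$ and using convexity of the squared norm, we get
$$\frac{2(n+1)}{n-1}\,a_n+d_{i+1}\le q\,d_i,\qquad q=\frac{32\alpha\Lambda}{n-1}. \tag{3.5}$$

There are two cases. If $a_n<0$ in one of the first $i$ iterations, step 4 ensures that $\|U-U^{(i)}\|_A\le\|U-X_*\|_A$. Otherwise (3.5) gives $d_{i-1}\le q^{i-1}d_0$, and the last of these iterations has $a_n\le q^id_0$. In both cases,
$$\|U-U^{(i)}\|_A^2\le\|U-X_*\|_A^2+q^id_0 .$$

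Finally, a best approximation $X_*$ satisfies $(U-X_*,X_*)_A=0$, since all its multiples lie in $\mathcal M_{\mathbf k}$. For this choice and $U^{(0)}=0$, we have $d_0=\|U\|_A^2-\varepsilon_{\mathbf k}^2$. We have proved the main result.

**Theorem 3.2.** *Under the assumptions of Section 2, let $\mathbf k$, $\nu\ge1$ and $n\ge2$ be arbitrary, and put*
$$q=\frac{32\alpha\Lambda}{n-1}\le\frac{C\nu\kappa}{n-1},$$
*where $C$ is independent of $L$, $m$, $p$ and $\mathbf k$. The errors $e^{(i)}=U-U^{(i)}$ of Algorithm 1 satisfy, for $i\ge1$ and every $X_*\in\mathcal M_{\mathbf k}$,*
$$\|e^{(i)}\|_A^2\le\|U-X_*\|_A^2+q^i\|X_*-U^{(0)}\|_A^2. \tag{3.6}$$
*If $U^{(0)}=0$, then*
$$\|e^{(i)}\|_A^2\le q^i\|e^{(0)}\|_A^2+(1-q^i)\,\varepsilon_{\mathbf k}^2, \tag{3.7}$$
*and every iterate, including those inside the cycles, has at most $(2\nu n+1)k_j$ terms on level $j$. In particular, $\nu=1$ and a suitable $n=O(\kappa)$ give $q\le\frac12$ with $O(\kappa k_j)$ terms on level $j$.*

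**Remark 3.3.** Let $d=2$, and let every $k_j$ equal the number $k$ of singular values of $U$ that are at least $\epsilon_{\rm abs}$. Then
$$\varepsilon_{\mathbf k}^2\le Cc_{\max}\sum_{r>k}\sigma_r(U)^2\le Cc_{\max}N_\xi\epsilon_{\rm abs}^2 .$$
Thus (3.7) implies a bound of the form stated in [11]. The limiting error in (3.7) itself involves neither $N_\xi$ nor a factor $1/(1-q)$.

**Remark 3.4.** Suppose instead that each increment is truncated to relative accuracy $\epsilon$ in $\|\cdot\|_j$. By Lemma 3.1(i), a single V-cycle then contracts uniformly for every $\epsilon<1$ and every $\nu\ge1$. The threshold is sharp, since $\epsilon=1$ permits zero increments.

### 3.4. The algorithm of Elman and Su

Let $d=2$. The cycle in [11, Algorithm 3.1] solves exactly on a coarsest level $j_0<L$. On a level $j>j_0$ it receives a right side $F_j$, starts from zero, and performs $\nu$ smoothing steps before and after the coarse-grid correction. It truncates in three places.

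- After each smoothing step, the level iterate is changed by at most $\epsilon_{\rm rel}\|F_j\|_F$ in the Frobenius norm.
- Before restriction, the residual is changed by a matrix $\tau_j$ with $\|\tau_j\|_F\le\epsilon_{\rm rel}h_j\|F_j\|_F$.
- In the outer loop, the updated iterate and its residual are each changed by at most $\delta=\sqrt{N_\xi}\,\epsilon_{\rm abs}$ in the Frobenius norm.

The outer loop starts from zero and applies the cycle to the current residual. In this subsection constants may also depend on $\nu$, $c_{\min}$ and $c_{\max}$.

**Theorem 3.5.** *Let $d=2$ and $\nu\ge1$, and let the smoother satisfy (2.2). There are $\epsilon_0>0$, $q_0<1$ and $C$, independent of $L$, $j_0$, $m$ and $p$, for which this algorithm satisfies the following.*

*(a) If $\epsilon_{\rm rel}\le\epsilon_0/\sqrt{L-j_0}$, then*
$$\|e^{(i+1)}\|_A\le q_0\|e^{(i)}\|_A+Ch^{-1}\delta .$$

*(b) Suppose $j_0=0$ and $|\nabla_xc|\le M$, and allow the constants to depend on $M$. If $\epsilon_{\rm rel}\le\epsilon_0$, then*
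$$\|e^{(i)}\|_A\le Cq_0^i\|f\|+Ch^{-1}\delta .$$

*Proof.* On level $j_0$, replace $(\cdot,\cdot)_{j_0}$ by $(P_{j_0}\cdot,P_{j_0}\cdot)_A$, so that the untruncated increment is the exact correction. Merge the components $\Delta_0X,\dots,\Delta_{j_0}X$ into one. Lemma 2.1 then holds on levels $j_0,\dots,L$ with constants $\alpha\gamma^2$ and $2\gamma$. Consequently Lemma 3.1(i) also holds, with these constants.

Consider one cycle with an arbitrary right side. At any moment, regard the sum of the prolongated level iterates as the current approximation. A smoothing step followed by its truncation is then an increment $Y_s$ as in Section 3.3. The residual used on level $j$ differs from the true restricted residual by $\sum_{j'>j}P_{j',j}^T\tau_{j'}$.

Put $\mu_j=\|F_j\|_F$ for $j>j_0$, $\mu_{j_0}=0$, and $\zeta_j=2^{j_0-j}\sum_{j'>j}\mu_{j'}$. We have $\|P_{j',j}\|_2\le Ch_j/h_{j'}$ and $Q_j\simeq I$, and the coarsest Galerkin matrix has smallest eigenvalue at least $h_{j_0}^2/C$. Hence, for every step $s$ on level $j$,
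$$\|\tilde Y_s-Y_s\|_j\le C\epsilon_{\rm rel}(\mu_j+\zeta_j),\qquad \mu_j\le C\|\tilde Y_{s_j}\|_j+C\epsilon_{\rm rel}\zeta_j. \tag{3.8}$$

For $0\le\sigma\le\frac14$, let $|\cdot|_\sigma$ be the list norm in which entries on level $j$ are multiplied by $2^{\sigma j}$. The Cauchy–Schwarz inequality gives $|\zeta|_\sigma\le C\lambda|\mu|_\sigma$, where $\lambda=\sqrt{L-j_0}$ if $\sigma=0$ and $\lambda=\sigma^{-1/2}$ otherwise. If $\epsilon_{\rm rel}\lambda$ is small, the second inequality in (3.8) gives $|\mu|_\sigma\le C|\tilde{\mathbf Y}|_\sigma$. The first then gives
$$|\tilde{\mathbf Y}-\mathbf Y|_\sigma\le C\epsilon_{\rm rel}\lambda\,|\tilde{\mathbf Y}|_\sigma. \tag{3.9}$$

*(a)* By (3.9) with $\sigma=0$ and Lemma 3.1(i), the cycle contracts with a uniform factor $q_0<1$. Let $B$ and $B'$ be the outer perturbations of the residual and of the updated iterate. The cycle is applied to a system whose solution is $e^{(i)}+\mathcal A^{-1}B$, so
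$$\|e^{(i+1)}\|_A\le q_0\|e^{(i)}\|_A+2\|\mathcal A^{-1}B\|_A+\|B'\|_A. \tag{3.10}$$
The last two norms are at most $Ch^{-1}\delta$ and $C\delta$.

*(b)* We use exponential weights in the manner of Combes and Thomas [8]. Let $\Theta_j$ be the difference of the $A$-orthogonal projections onto levels $j$ and $j-1$, the latter being zero for $j=0$. Define
$$\|E\|_{A,\sigma}^2=\sum_j4^{\sigma j}\|\Theta_jE\|_A^2\ \ge\ \|E\|_A^2 .$$

Let $\mathcal B\mathbf Y=\sum_sP_{j(s)}Y_s$, and let $\mathcal B^*$ be its adjoint for the unweighted norms. Let $\mathcal N$ be the strictly lower block triangle of $\mathcal B^*\mathcal B$, in the order of the steps. Then $\tilde{\mathbf Y}=\mathcal B^*E-\mathcal N\mathbf Y$. With $\mathbf D=\mathbf Y-\tilde{\mathbf Y}$, this becomes
$$\mathbf Y=(I+\mathcal N)^{-1}(\mathcal B^*E+\mathbf D),\qquad E^+=E-\mathcal B\mathbf Y. \tag{3.11}$$
By (2.2), the diagonal blocks of $\mathcal B^*\mathcal B$ are at most $I$. Therefore $2I+\mathcal N+\mathcal N^*\ge I$, and $(I+\mathcal N)^{-1}$ has norm at most $2$. By Lemma 3.1(i) with $\epsilon=0$, the operator
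$$\mathcal E=I-\mathcal B(I+\mathcal N)^{-1}\mathcal B^*$$
has norm uniformly below one.

Let $v\in S_j$ and $w\in S_{j'}$ with $j<j'$. Integration by parts on the elements of $\mathscr T_j$, followed by inverse and trace inequalities, gives
$$\Big|\int_Dc\,\nabla v\cdot\nabla w\Big|\le C(h_jh_{j'})^{-1/2}\|\nabla v\|\|w\| .$$
This is where the Lipschitz bound is used. Decompose the range of $\mathcal B$ by the $\Theta_j$, and note that $\Theta_jP_{j'}=0$ for $j>j'$. It follows that each block of $\mathcal B$, $\mathcal B^*$ or $\mathcal N$ linking levels $j$ and $j'$ has norm at most $C2^{-|j-j'|/2}$.

Passing to the weighted norms multiplies such a block by $2^{\sigma(j-j')}$. We have $|2^{\sigma r}-1|\le\sigma|r|2^{|r|/4}$, and each level has at most $2\nu$ steps. By the Schur test, each of the three operators changes by $O(\sigma)$ in norm. We can therefore fix $\sigma>0$, independently of $L$, such that $\mathcal B$, $\mathcal B^*$ and $(I+\mathcal N)^{-1}$ are uniformly bounded in the weighted norms and $\|\mathcal E\|_{A,\sigma}\le q_1<1$.

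Now (3.9) and (3.11) give $|\mathbf D|_\sigma\le C\epsilon_{\rm rel}(\|E\|_{A,\sigma}+|\mathbf D|_\sigma)$. For small $\epsilon_0$, it follows that
$$\|E^+\|_{A,\sigma}\le(q_1+C\epsilon_{\rm rel})\|E\|_{A,\sigma}\le q_0\|E\|_{A,\sigma},\qquad q_0<1 .$$
So (3.10) holds in the weighted norm. Moreover, for every matrix $R$ on level $L$,
$$(1-q_1)\|\mathcal A^{-1}R\|_{A,\sigma}\le C|\mathcal B^*\mathcal A^{-1}R|_\sigma\le C\Big(\sum_j4^{\sigma j}\|P_j^TR\|_F^2\Big)^{1/2}\le Ch^{-1}\|R\|_F .$$
Apply this to $R=B$, $R=\mathcal A(B')$ and $R=F$, whose Frobenius norms are at most $\delta$, $C\delta$ and $Ch\|f\|$. Iterating the weighted form of (3.10) proves (b). ∎

**Remark 3.6.** The factor $h^{-1}$ does not appear in [11, Theorem 3.2], so the last term in Theorem 3.5 is larger than the one stated there. That derivation includes $B$ only in the first smoothing step, but $B$ also enters the coarse-grid correction.

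A one-step bound valid for every current iterate needs this factor. Let the error be an eigenvector of $\mathcal A$ for its smallest eigenvalue, which is of order $h^2$, scaled so that the residual has norm $\epsilon_{\rm abs}/2$. The residual is truncated to zero and no correction is made, although the energy error is of order $\epsilon_{\rm abs}/h$. By (3.10), truncating the outer residual at $h\epsilon_{\rm abs}$ removes the factor from (a).

## 4. Computational cost

We return to Algorithm 1, with $\nu$ and $n$ fixed. Constants may now depend on $\nu$, $n$, $c_{\min}$ and $c_{\max}$. We take the matrices in (2.1) as given, count exact arithmetic operations, and charge $O(r^3)$ for an eigenvalue decomposition of order $r$. Put
$$\bar k_j=1+\sum_{j'\ge j}k_{j'},\qquad \Sigma_j=\sum_{j'\le j}\bar k_{j'}^2N_{j'} .$$

### 4.1. One iteration

Every coarse term contributes to the fine-grid residual. The next lemma lets us truncate this residual without forming its spatial factor.

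**Lemma 4.1.** *Let $M$ be an $N_j\times N_j$ matrix that couples only nodes at distance $O(h_j)$. Consider vectors stored on levels at most $j$, with $O(\bar k_{j'})$ of them on levels $\ge j'$ for each $j'\le j$. All products $v^TMv'$ between their prolongations to level $j$ can be computed in $O(\Sigma_j)$ operations.*

*Proof.* The matrix $M_{j'}=P_{j,j'}^TMP_{j,j'}$ couples only nodes at distance $O(h_{j'})$. All these matrices can therefore be formed successively in $O(N_j)$ operations.

For each vector on level $j'$, apply $M_{j'}$ and $M_{j'}^T$ and restrict the results to all coarser levels. This costs $O(N_{j'})$ per vector. Each required product is now an inner product on the coarser level of its two vectors. There are $O(\bar k_{j'}^2)$ pairs whose coarser level is $j'$. ∎

**Theorem 4.2.** *If $U^{(0)}$ has at most $(2\nu n+1)k_j$ terms on each level $j$, every iteration of Algorithm 1 can be performed in*
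$$O\Big((m+1)^2\Big[\sum_{j=0}^L(L-j+1)\,\bar k_j^2N_j+(L+1)\,\bar k_0^2N_\xi\Big]\Big) \tag{4.1}$$
*operations.*

*Proof.* The matrices $K_l^j$ and the restrictions of $f_0$ cost $O((m+1)N_x)$. When a term $P_{j'}vw^T$ is created, store the vectors $K_l^{j'}v$, their restrictions to all coarser levels, and the vectors $G_lw$. This costs $O((m+1)(N_{j'}+N_\xi))$ per term.

In a smoothing step on level $j$, the restricted residual has the form $VW^T$ with $r=O((m+1)\bar k_0)$ columns. The columns of $W$ are $g_0$ and the vectors $-G_lw$. The columns of $V$ coming from $F$ or from terms on levels $\ge j$ are already stored. The others are $K_l^jP_{j,j'}v$ with $j'<j$, and we do not form them.

Compute $H=V^TQ_j^{-1}V$ by $O((m+1)^2)$ applications of Lemma 4.1, with
$$M=M'Q_j^{-1}M'',\qquad M',M''\in\{I,K_0^j,\dots,K_m^j\}.$$
The leading eigenvectors $\Omega$ of $WHW^T$ cost $O(N_\xi r^2)$. To find them, use a QR factorization of $W$ if $r\le N_\xi$, and form the matrix directly otherwise.

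The truncated increment is $\big(Q_j^{-1}V(W^T\Omega)\big)\Omega^T$. Multiplying $V$ by one vector costs $O((m+1)\sum_{j'\le j}\bar k_{j'}N_{j'})$, because for each $l$ the coarse vectors can be summed level by level before prolongation. At most $k_j$ such products are needed, and $k_j\le\bar k_{j'}$ for $j'\le j$. The whole step therefore costs $O((m+1)^2(\Sigma_j+\bar k_0^2N_\xi))$. Summing over the levels gives (4.1).

It remains to count steps 1, 3 and 4. For $v$ on level $j'$, all the nonzero $\Delta_jP_{j'}v$ cost $O(N_{j'})$ in total, since the polynomial moments on an element are obtained from those on its children. The matrix $\Delta_j\bar X^{(i)}$ has $O(\bar k_j)$ terms, so its truncation costs $O(\bar k_j^2(N_j+N_\xi))$. Step 3 only changes scalar weights. Step 4 costs $O((m+1)(\Sigma_L+\bar k_0^2N_\xi))$, by Lemma 4.1 with $M=K_l$. ∎

### 4.2. Full multigrid

Let $\|\cdot\|_*$ be the norm of $L^2_\rho(\Gamma;H^2(D))$. Suppose that for each $k\ge1$ there is a sum $u_k$ of $k$ products $v(x)w(\xi)$, with $v\in H^2\cap H_0^1$, such that
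$$\|u\|_*\le C_u,\qquad \|u-u_k\|_*\le C_uk^{-s},\qquad s>2/d. \tag{4.2}$$
Choose $b$ with $1/s<b<d/2$, and choose $n$ so that $q\le1/16$. For $J=0,\dots,L$, perform one iteration of Algorithm 1 on levels $0,\dots,J$, with
$$r_j=\lceil2^{b(J-j)}\rceil,\qquad k_j=r_j+\dots+r_J .$$
The first stage starts from zero, and each later stage starts from the preceding result. Let $\Pi$ be the $L^2_\rho$ projection onto $T^p$.

**Corollary 4.3.** *Under (4.2), the final result $X$ satisfies*
$$\|u-X\|_A\le C\big(C_uh+\|u-\Pi u\|_A\big),$$
*and the total work is*
$$O\big((m+1)^2\,[\,N_x+(L+1)h^{-2b}N_\xi\,]\big).$$
*The constants may depend on $b$ and $s$, but not on $L$, $m$ or $p$.*

*Proof.* Let $R_j$ be the $H_0^1$-orthogonal projection onto $S_j$, with $R_{-1}=0$. At stage $J$ we compare with a telescoping sum of the kind used in [7],
$$X_*=\Pi\sum_{j=0}^J(R_j-R_{j-1})u_{r_j}.$$
It has at most $r_j$ terms on level $j$, so it belongs to $\mathcal M_{\mathbf k}$. Moreover,
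$$u-X_*=(u-\Pi u)+\Pi\Big[(u-R_Ju)+\sum_{j=0}^J(R_j-R_{j-1})(u-u_{r_j})\Big].$$
The standard finite element error estimate and $bs>1$ give
$$\begin{aligned}\varepsilon_J:=\|u-X_*\|_A&\le\|u-\Pi u\|_A+CC_u\sum_{j=0}^Jh_j2^{-bs(J-j)}\\&\le\|u-\Pi u\|_A+CC_uh_J .\end{aligned}$$

Let $\eta_J$ be the energy distance from $u$ to the result of stage $J$, with $\eta_{-1}=\|u\|_A$. By Galerkin orthogonality, (3.6) remains true with $u$ in place of $U$. Hence
$$\eta_J\le\varepsilon_J+\tfrac14(\varepsilon_J+\eta_{J-1}).$$
Since $h_{J-1}=2h_J$, the error bound follows by induction.

The ranks $k_j$ increase with $J$, so Theorem 4.2 applies at every stage. We have $\bar k_j=O(2^{b(J-j)})$. Since $2b<d$,
$$\sum_{j\le J}(J-j+1)\,4^{b(J-j)}N_j=O(N_J).$$
Summing (4.1) over $J$ gives the work bound. ∎

For comparison, suppose the best rank-$k$ energy error of $u$ is bounded below by a positive multiple of $k^{-s}$. An approximation with error $O(h)$ then has rank at least of order $h^{-1/s}$. In the format of [11], its spatial factor alone has at least order $N_xh^{-1/s}$ entries.

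Assumption (4.2) holds for every $s$ when $m$ is fixed, $\Gamma=[-1,1]^m$, $D$ is convex, and the $c_l$ are Lipschitz. In that case the differential operator is an isomorphism from $H^2\cap H_0^1$ to $L^2$ for every $\xi\in\Gamma$ [13, Theorem 3.2.1.2]. It is affine in $\xi$, so $u$ is analytic near $\Gamma$ with values in $H^2$. Polynomials of degree $p$ have rank at most $(p+1)^m$ and approximate $u$ with an error exponentially small in $p$. With $p$ a sufficiently large multiple of $L+1$, Corollary 4.3 gives error $O(h)$ with total work $O(N_x)$, where the constants now depend on $m$ and the data.

## 5. Conclusions

For uniformly elliptic affine coefficients on uniformly refined meshes, truncated multigrid can reach the best approximation error for any prescribed level-dependent ranks. The rate is independent of the discretization, and with one smoothing step the stored ranks exceed the prescribed ones by a factor $O(\kappa)$. Under (4.2), the spatial work needed for discretization accuracy is linear in $N_x$. We also obtained a level-independent rate for the recursive algorithm of [11] in two dimensions with Lipschitz coefficients. The ranks are inputs to the method, and the analysis assumes exact arithmetic. Adaptive rank selection and numerical performance have not been studied here.
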